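# How simply can one show that interpolating polynomials overfit?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A polynomial forced through $n$ noisy observations follows the noise. Segert [Seg24] quantified this in two theorems about its integrated variance on $[0,1]$. For evenly spaced points, the variance is at least $Ce^{(3/2-\log4)n}$. For iid points from a sufficiently regular law $\mu$ other than the arcsine law, its mean is at least of order $e^{\delta n}$, where $\delta>0$ is the logarithmic energy of $\mu$ minus $\log 4$. His proof, the only earlier one we know of, uses a trace–determinant inequality, the asymptotics of the Hilbert determinant and the Barnes $G$-function, and a variational argument.

We prove both theorems directly from Lagrange's formula, without matrices, asymptotic expansions or variational calculus. The binomial theorem shows that **for evenly spaced points the variance is $4^n$, up to polynomial factors**. For random points, the main observation is that a Lagrange basis polynomial is a product of conditionally independent factors, so Jensen's inequality reduces $n$ points to two. This shows that **for iid points from any atomless law on $[0,1]$ other than the arcsine law, the mean variance is at least $e^{2\delta(n-1)}$**. The positivity of $\delta$ is classical, and we include a short proof.

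The same argument reveals that the mean is actually infinite for $n\ge2$. We therefore add a separate short proof that, for the same laws, the exponential growth holds almost surely. It is not needed for Segert's theorems.

## 2 Evenly spaced points

Let $x_1,\dots,x_n\in[0,1]$ be distinct. We observe $f(x_i)+\epsilon_i$, where $f:[0,1]\to\mathbb R$ is arbitrary and the $\epsilon_i$ are independent standard normal variables. The polynomial of degree less than $n$ through these data is

$$\hat f(t)=\sum_{i=1}^n\big(f(x_i)+\epsilon_i\big)\ell_i(t),\qquad \ell_i(t)=\prod_{j\ne i}\frac{t-x_j}{x_i-x_j}.$$

Variances of independent summands add, so its **integrated variance** is

$$V_n:=\int_0^1\operatorname{Var}_\epsilon\hat f(t)\,dt=\sum_{i=1}^n\int_0^1\ell_i(t)^2\,dt.\tag{1}$$

**Theorem 2.1.** *If $x_i=i/n$ for $i=1,\dots,n$, then*

$$V_n\ge\frac{4^n}{12n^4}.$$

*In particular, $V_n\ge Ce^{(3/2-\log4)n}$ with $C>0$ independent of $n$ and $f$.*

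*Proof.* Since $V_1=1$, assume $n\ge2$. For $0\le s\le1$,

$$|\ell_i(s/n)|=\frac{\prod_{j\ne i}(j-s)}{(i-1)!\,(n-i)!}.$$

The $k$-th smallest index $j\neq i$ is at least $k$, so the numerator is at least $\prod_{k=1}^{n-1}(k-s)\ge(1-s)(n-2)!$. Hence

$$\sum_i|\ell_i(s/n)|\ge\frac{1-s}{n-1}\sum_i\binom{n-1}{i-1}\ge\frac{(1-s)\,2^{n-1}}{n}.$$

By Cauchy–Schwarz, $\sum_i\ell_i(s/n)^2\ge(1-s)^2\,4^{n-1}/n^3$. Integrating over $t=s/n\in[0,1/n]$ in (1) gives the first claim. The second follows because $e^{3/2-\log4}<4$. ∎

The base $4$ is sharp. For $s\in[0,n]$, the $k$-th smallest of $|s-1|,\dots,|s-n|$ is at most $k$. Thus $\prod_{j\ne i}|s-j|\le n!$, which gives $\sum_i|\ell_i|\le n2^{n-1}$ on $[0,1]$ and $V_n\le n^24^{n-1}$.

This calculation is the $L^2$ form of the classical one showing that $\max_t\sum_i|\ell_i(t)|$ grows at the exponential rate $2^n$ for evenly spaced points; see Trefethen and Weideman [TW91].

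## 3 Other distributions

Now let $x_1,x_2,\dots$ be independent samples from an atomless probability measure $\mu$ on $[0,1]$, independent of the noise. They are almost surely distinct, and (1) defines a random variable $V_n$. The variance considered in [Seg24] is its mean $\mathbb EV_n$. Put

$$\delta=-\iint\log|x-y|\,d\mu(x)\,d\mu(y)-\log4=-\mathbb E\log\big(4|x_1-x_2|\big).$$

We allow the value $+\infty$ for $\delta$ and for expectations. The arcsine law on $[0,1]$ has density $1/(\pi\sqrt{x(1-x)})$.

**Theorem 3.1.** *Let $\mu$ be atomless and different from the arcsine law. Then $\delta>0$, and for every $n\ge2$,*

$$\mathbb EV_n\ge e^{2\delta(n-1)}\ge e^{\delta n}.$$

This contains Theorem 3.1 of [Seg24], which assumes in addition that $\mu$ has a density satisfying a weighted $L^2$ condition.

We begin with the sign of $\delta$. The argument is a one-sided version of the proof of Haagerup's energy formula in [GP12, Lemma 3.1], from which we also take the damping parameter $r$. Segert uses the same series in Chebyshev form.

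**Lemma 3.1.** *If $\mu$ is not the arcsine law, then $\delta>0$.*

*Proof.* Let $Z$ be a point of the unit circle with $4x_1=2+Z+\bar Z$, chosen from the two conjugate solutions by a fair coin. Define $W$ from $x_2$ in the same way, with an independent coin. Then $Z,W$ are iid and their law is invariant under conjugation, so the numbers $a_k=\mathbb EZ^k$ are real.

We have $4(x_1-x_2)=\bar Z(1-ZW)(1-Z\bar W)$. The last two factors have the same law and are bounded, so

$$\delta=-\mathbb E\log|1-ZW|^2.$$

For $|u|=1$ and $0<r<1$, we have $r|1-u|^2=|1-ru|^2-(1-r)^2\le|1-ru|^2$. The uniformly convergent series $-\log|1-ru|^2=2\operatorname{Re}\sum_{k\ge1}r^ku^k/k$ therefore gives

$$\delta\ge\log r-\mathbb E\log|1-rZW|^2=\log r+2\sum_{k\ge1}\frac{r^ka_k^2}{k}.$$

Keeping one term and letting $r\to1$, we get $\delta\ge2a_k^2/k$ for each $k\ge1$. If $\delta\le0$, all these $a_k$ vanish. A measure on the circle is determined by its Fourier coefficients, so $Z$ is then uniform, and $x_1=(1+\operatorname{Re}Z)/2$ has the arcsine law. ∎

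*Proof of Theorem 3.1.* Let $t$ be uniform on $[0,1]$ and independent of the sample. Then $\ell_1(t)^2=R_2\cdots R_n$, where

$$R_j=\frac{(t-x_j)^2}{(x_1-x_j)^2}.$$

Given $(t,x_1)$, the $R_j$ are iid and nonnegative. By (1) and Jensen's inequality,

$$\mathbb EV_n\ge\mathbb E[R_2\cdots R_n]=\mathbb E\Big[\mathbb E[R_2\mid t,x_1]^{\,n-1}\Big]\ge(\mathbb ER_2)^{n-1}.\tag{2}$$

For every $y$ we have $\int_0^1(t-y)^2dt\ge1/12$. Integrating out $t$ and applying Jensen's inequality again,

$$\mathbb ER_2\ge\tfrac1{12}\,\mathbb E|x_1-x_2|^{-2}\ge\tfrac1{12}\exp\big(-2\,\mathbb E\log|x_1-x_2|\big)=\tfrac{16}{12}e^{2\delta}\ge e^{2\delta}.\tag{3}$$

Thus $\mathbb EV_n\ge e^{2\delta(n-1)}$. Finally, $\delta>0$ by the lemma, and $2(n-1)\ge n$. ∎

This completes the proof of both theorems of [Seg24].

Inequalities (2) and (3) hold for every atomless $\mu$, and they say more. Cut $[0,1]$ into $N$ equal intervals, of masses $p_1,\dots,p_N$. Considering only the event that $x_1$ and $x_2$ fall in the same interval gives

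$$\mathbb E|x_1-x_2|^{-2}\ge N^2\sum_kp_k^2\ge N.$$

Since $N$ is arbitrary, **$\mathbb EV_n=\infty$ for every atomless $\mu$ and every $n\ge2$**. Small gaps between sample points have a similar effect on minimum-norm ReLU interpolants [JVS24].

One may then ask whether the exponential growth comes only from rare samples. The next result shows that it does not. It also doubles the rate in the bound $\mathbb E\log V_n\ge\delta n-O(1)$ that is implicit in Segert's proof.

**Theorem 3.2.** *Let $\mu$ be atomless and different from the arcsine law. Then*

$$\mathbb E\log V_n\ge2\delta(n-1)-\tfrac12\quad(n\ge2),\qquad \liminf_{n\to\infty}\frac{\log V_n}{n}\ge2\delta\quad\text{almost surely}.$$

*Proof.* Fix $i\le n$ and put $q(t)=\prod_{j\ne i}4(t-x_j)$, so that $\ell_i=q/q(x_i)$. Substitute $t=(1+\cos\theta)/2$ and $z=e^{\mathrm i\theta}$. Each factor of $q$ becomes $z+(2-4x_j)+z^{-1}$, so the coefficient of $z^n$ in $(z-z^{-1})q$ is $1$. A Fourier coefficient is bounded by the mean modulus of the function, whence

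$$1\le\frac1{2\pi}\int_{-\pi}^{\pi}2|\sin\theta|\,|q|\,d\theta=\frac4\pi\int_0^1|q(t)|\,dt.$$

By (1) and Cauchy–Schwarz, $V_n\ge(\int_0^1|\ell_i|)^2\ge(\pi/4)^2q(x_i)^{-2}$. Write $K(x,y)=-\log(4|x-y|)$, which is bounded below on $[0,1]^2$. Since $2\log(4/\pi)<1/2$, we obtain

$$\log V_n\ge2\sum_{j\le n,\ j\ne i}K(x_i,x_j)-\tfrac12.\tag{4}$$

Taking expectations proves the first claim.

For the second, let $U(x)=\int K(x,y)\,d\mu(y)$. Apply the strong law of large numbers to (4), conditionally on $x_i$. Almost surely, $\liminf_n n^{-1}\log V_n\ge2U(x_i)$ for every $i$. The variables $U(x_i)$ are iid, bounded below and of mean $\delta$. Their running averages tend to $\delta$, so $\sup_iU(x_i)\ge\delta$ almost surely. ∎

The bound on $\int|q|$ is, up to a constant, the Korkin–Zolotarev inequality for monic polynomials [KZ73]. The principle that subexponential growth of the $\ell_i$ forces the points to be arcsine distributed goes back to Erdős and Turán [ET40]. Shah and Urschel [SU26] use Lagrange polynomials and logarithmic potentials to find the exponential rate of Vandermonde condition numbers, under regularity and spacing assumptions.

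Two conclusions can be drawn about the arcsine law, which [Seg24] leaves open:

- For the mean variance it is no exception, since the mean is infinite for it too once $n\ge2$.
- Among atomless laws on $[0,1]$, it is the only one that could escape almost sure exponential growth. We prove no upper bound in that case.
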